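# Sharp Error Bounds for Proximal Interacting Particle Langevin Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to one logarithm, the worst-case parameter error of the Moreau–Yosida interacting particle Langevin algorithm (MYIPLA) for non-differentiable, strongly log-concave latent variable models. With $N$ particles, smoothing parameter $\lambda$ and small step size $\gamma$, the stationary error has order $\sqrt{d_\theta/N}+\sqrt\lambda+\gamma\sqrt{d_x}$. The last term replaces the known $\sqrt{\gamma d_x}$, holds uniformly in $N$ and $\lambda$, and needs no second-order assumption. The term $\sqrt\lambda$ is unavoidable with two or more parameters, which corrects a published bound. It becomes linear in $\lambda$ if the parameter is scalar or the marginal likelihood has finite curvature at its maximiser. We also give a variant that uses the same proximal maps and beats the lower bound for MYIPLA. It reaches accuracy $\varepsilon$ with $\widetilde{\mathcal O}(d_x^{1/2}\varepsilon^{-1}+d_x^{1/4}\varepsilon^{-3/2})$ evaluations per particle, compared with the previously stated $\widetilde{\mathcal O}(d_x\varepsilon^{-2})$.

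## 1 Introduction

A latent variable model explains observed data $y$ through unobserved variables $x\in\mathbb R^{d_x}$ and parameters $\theta\in\mathbb R^{d_\theta}$. For fixed data, write its joint density as $p_\theta(x,y)=e^{-U(\theta,x)}$. Maximum marginal likelihood estimation (MMLE) seeks
$$
\theta_\star=\arg\min_\theta K(\theta),\qquad K(\theta)=-\log\int e^{-U(\theta,x)}\,\mathrm dx .
$$
Particle methods avoid the integral by updating $\theta$ together with $N$ Langevin particles (Kuntz et al., 2023; Akyildiz et al., 2025; Caprio et al., 2025).

Cordero Encinar, Crucinio and Akyildiz (2025), henceforth CCA, extended these methods to $U=g_1+g_2$ with $g_2$ non-differentiable. Their main result, Theorem 4.1, states that the stationary error of MYIPLA has order at most $\sqrt{d_\theta/N}+\lambda+\sqrt{\gamma d_x}$.

Sharper discretisation bounds have since appeared, but they do not improve the resulting $\varepsilon^{-2}$ iteration count. The first-order bound of Pedrotti and Whalley (2026) for the unadjusted Langevin algorithm (ULA) scales with the smoothness constant, and gives $\gamma\sqrt{d_x}/\lambda$ here. The kinetic particle methods of Valsecchi Oliva and Akyildiz (2024) also require smoothness. Xin and Zhang (2026) prove a nearly first-order bound for Moreau–Yosida sampling that depends only logarithmically on $\lambda$. The particle system has inverse temperature $N$, however, and their bound becomes $\widetilde{\mathcal O}(\gamma\sqrt N d_x)$ for it.

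**Contribution.**

- We bound the discretisation error of MYIPLA by $\mathcal O(\gamma\sqrt{d_x}\log(1/\gamma))$, uniformly in $N$ and $\lambda$, under a subset of the assumptions of CCA (Theorem 4.1).
- We identify the smoothing bias (Propositions 4.2 and 4.3) and prove a matching lower bound for the total error (Theorem 4.4).
- We introduce consensus MYIPLA, which needs fewer proximal evaluations than MYIPLA in the worst case (Theorem 4.6).

Sections 2 and 3 give the background and the algorithms, and Section 4 states the results. The work is theoretical, and the appendices contain all proofs.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|_2$ for the root mean square of a random vector, and $\|\cdot\|_\infty$ for the supremum norm. We set $\nu(\varphi)=\int\varphi\,\mathrm d\nu$ and write $W_2$ for the Wasserstein distance. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants, and $\widetilde{\mathcal O}$ hides logarithms.

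## 2 Background

### 2.1 Langevin Dynamics

The diffusion $\mathrm d\mathbf X_t=-\nabla V(\mathbf X_t)\mathrm dt+\sqrt2\,\mathrm d\mathbf B_t$ is reversible with respect to $\pi\propto e^{-V}$. ULA is its Euler scheme,
$$
X_{n+1}=X_n-\gamma\nabla V(X_n)+\sqrt{2\gamma}\,\xi_{n+1},
$$
with independent standard Gaussian vectors $\xi_n$.

### 2.2 Proximal Methods

The Moreau–Yosida envelope of a convex $G$-Lipschitz function $g$ is $g^\lambda(z)=\min_{z'}\{g(z')+|z-z'|^2/(2\lambda)\}$. It is convex, $G$-Lipschitz and $\lambda^{-1}$-smooth, and its gradient costs one proximal evaluation. Moreover,
$$
0\le g-g^\lambda\le\lambda G^2/2,\qquad p=\nabla g^\lambda(z)\iff p\in\partial g(z-\lambda p).\tag{1}
$$

## 3 Proximal Interacting Particle Methods for MMLE

For $Z=(\theta,x^1,\dots,x^N)$ we use the norm $|Z|^2=|\theta|^2+N^{-1}\sum_i|x^i|^2$. Gradients and Wasserstein distances on this space refer to that norm. Set $U^\lambda=g_1+g_2^\lambda$ and
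$$
\mathcal G_1(Z)=\frac1N\sum_i g_1(\theta,x^i),\qquad \mathcal G_2(Z)=\frac1N\sum_i g_2^\lambda(\theta,x^i).
$$

### 3.1 MYIPLA and Its Relatives

MYIPLA is the recursion
$$
\begin{aligned}
\theta_{n+1}&=\theta_n-\frac\gamma N\sum_i\nabla_\theta U^\lambda(\theta_n,X_n^i)+\sqrt{2\gamma/N}\,\xi^0_{n+1},\\
X^i_{n+1}&=X^i_n-\gamma\nabla_xU^\lambda(\theta_n,X^i_n)+\sqrt{2\gamma}\,\xi^i_{n+1}.
\end{aligned}\tag{2}
$$
Equivalently, $Z_{n+1}=Z_n-\gamma\nabla(\mathcal G_1+\mathcal G_2)(Z_n)+\zeta_{n+1}$, where $\zeta_{n+1}$ collects the noise.

CCA propose two further methods. MYPGD omits $\xi^0$. PIPGLA alternates $Z_{n+1/2}=Z_n-\gamma\nabla\mathcal G_1(Z_n)+\zeta_{n+1}$ and $Z_{n+1}=Z_{n+1/2}-\lambda\nabla\mathcal G_2(Z_{n+1/2})$.

### 3.2 Consensus MYIPLA (C-MYIPLA)

In (2), the proximal map of each particle moves $\theta$ to a different point. This disagreement causes the $\sqrt\lambda$ bias. We reduce it by shifting the inputs of the proximal maps. The shifts act as the dual variables of consensus optimisation (Boyd et al., 2011).

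Take $\lambda=\gamma$, choose $\alpha\in(0,\gamma)$, and put $Q=\gamma/\alpha$. On the subspace $\sum_iv_i=0$ of $(\mathbb R^{d_\theta})^N$ define
$$
\Psi_Z(v)=\frac1N\sum_i\Big[g_2^\gamma(\theta+v_i,x^i)-\frac{|v_i|^2}{2(\gamma-\alpha)}\Big].
$$
This function is smooth and strongly concave, with condition number at most $Q$. With $\mu$ the strong convexity constant of $g_1$, one step of C-MYIPLA is as follows.

1. Starting from $v=0$, run $k=\lceil\sqrt Q\log(2Q/(\mu\alpha))\rceil$ steps of Nesterov's accelerated method on $-\Psi_{Z_n}$.
2. Apply (2), evaluating $\nabla g_2^\gamma$ at $(\theta_n+v_i,X_n^i)$ instead of $(\theta_n,X_n^i)$.

Each particle uses one gradient of $g_1$ and $k+1$ proximal evaluations per step.

## 4 Nonasymptotic Analysis

### 4.1 Assumptions

We retain the first four assumptions of CCA.

- **A1.** $g_1$ is convex and $L$-smooth, $g_2$ is convex, and both are bounded below.
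- **A2.** $\|Z_0\|_2<\infty$.
- **A3.** $g_2$ is $G$-Lipschitz.
- **A4.** $g_1$ is $\mu$-strongly convex.

Their fifth assumption, A5, requires $g_2$ to be twice differentiable at $(\theta_\star,x)$ for almost every $x$. It also bounds the means of $|\nabla_\theta U|$ and $|\nabla^2g_2\nabla g_2|$ under the smoothed posterior by constants $A$ and $B$. We do not use it. One refinement uses the following condition instead.

- **B1.** $K(\theta)-K(\theta_\star)\le J|\theta-\theta_\star|^2/2$ for all $\theta$.

Since $K$ grows at most quadratically, B1 holds for some $J$ whenever $K$ is twice differentiable at $\theta_\star$.

Our step size condition, which includes the range allowed by CCA, is
$$
\gamma L\le1,\qquad\gamma(\mu+L+\lambda^{-1})\le2.\tag{S}
$$
The bounds involve
$$
\bar d=d_x+\frac{d_\theta}N,\qquad \sigma=G+\frac L{\sqrt\mu},\qquad\kappa=\frac\sigma{\sqrt\mu}\ge1,\qquad M=(G+\sqrt L)(G+\sqrt{Ld_x}),
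$$
$$
\ell=\log\frac e{\gamma L},\qquad\Gamma=\kappa\sigma\ell\,\gamma M(1+\gamma M),\qquad R_n=e^{-\mu\gamma n}\Big(\|Z_0-z_\lambda\|_2+\sqrt{2\bar d/\mu}\Big).
$$
Here $z_\lambda$ is the minimiser of $U^\lambda$, with its $x$-component repeated $N$ times. Order statements treat $\mu,L,G,J$ as fixed. In particular, $\Gamma=\mathcal O(\gamma\ell\sqrt{d_x})$ when $\gamma\sqrt{d_x}\le1$.

### 4.2 The Proof Strategy

Define $K_\lambda$ as $K$ with $U^\lambda$ in place of $U$. Let $\theta_\lambda$ be its minimiser and set $b_\lambda=|\theta_\lambda-\theta_\star|$.

First-order bounds for non-smooth drifts rely on noise, and the noise in $\theta$ vanishes as $N$ grows. We therefore compare (2) with $N$ independent stationary ULA chains whose parameter is frozen at $\theta_\lambda$. This is a discrete-time, stationary form of the propagation of chaos coupling (Sznitman, 1991; Caprio et al., 2025).

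The frozen chains satisfy the particle equations exactly. They violate the parameter equation by an empirical average. Its fluctuation has order $N^{-1/2}$, and its mean is the bias of a single ULA chain on the test function $\nabla_\theta U^\lambda(\theta_\lambda,\cdot)$. This function is not Lipschitz uniformly in $\lambda$, so a Wasserstein bias bound is insufficient. Proposition A.5 supplies the estimate we need.

### 4.3 Nonasymptotic Analysis of MYIPLA

**Theorem 4.1 (MYIPLA).** *Under A1–A4 and (S), for all $n$ and $N$,*
$$
\|\theta_n-\theta_\star\|_2\le b_\lambda+R_n+\min\left\{(1+\kappa)\sqrt{\frac{2d_\theta}{\mu N}}+\frac{C\Gamma}\mu,\ \ \sqrt{\frac{d_\theta}{\mu N}}+\Big(2G+\sqrt{2L\bar d}\Big)\sqrt{\frac\gamma\mu}\right\}.
$$

The proof is in Appendix A.4. The first entry of the minimum is the new estimate. The second follows by the method of Durmus et al. (2019), and recovers the concentration and discretisation terms of CCA with explicit constants.

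**Proposition 4.2 (Smoothing bias).** *Under A1, A3 and A4:*

1. *$b_\lambda\le G\sqrt{\lambda/(2\mu)}$.*
2. *If $d_\theta=1$, then $b_\lambda\le2\lambda G\sigma(\sigma+\sqrt M)/\mu$.*
3. *If B1 holds and $J'=J+\sigma^2$, then $b_\lambda\le12\lambda G\sqrt{J'(J'd_\theta+M)}/\mu$.*

The square root in the first bound is attained.

**Proposition 4.3.** *Let $d_\theta=2$, $d_x=1$, and*
$$
g_1=\tfrac12(|\theta|^2+x^2),\qquad g_2=\big(|\theta^{(2)}+\eta x|+\sqrt\eta\,\theta^{(1)}-\eta\big)_+.
$$
*There is an absolute $\eta_0>0$ such that $b_\lambda\ge c\lambda/\sqrt\eta$ whenever $0<3\lambda\le\eta\le\eta_0$.*

This model has $\mu=L=1$ and $G=2$. With the pointwise Hessian used in the proof of CCA, it satisfies A5 with $A=3$ and $B=0$. Their Proposition A.1 would give $b_\lambda\le6\lambda+\mathcal O(\lambda^2)$, which fails for small $\eta$. The expansion of the proximal map used there is not uniform near the kinks of $g_2$. The smoothing term in their Theorem 4.1 therefore needs the correction given by Proposition 4.2.

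Let $\mathcal E$ be the supremum of $\lim_n\|\theta_n-\theta_\star\|_2$ over models of given dimensions satisfying A1, A3 and A4 with $(\mu,L,G)=(1/4,2,2)$.

**Theorem 4.4 (Lower bound).** *There is an absolute $\lambda_0>0$ such that, for $d_\theta\ge2$, $d_x\ge1$, $N\ge1$, $\lambda\le\lambda_0$ and $\gamma$ satisfying (S),*
$$
\mathcal E\ge c\Big(\sqrt{d_\theta/N}+\sqrt\lambda+\gamma\sqrt{d_x}\Big).
$$

For $\gamma\sqrt{d_x}\le1$, this matches Theorem 4.1 up to the factor $\ell$. Appendix B proves both lower bounds. The upper bound also transfers to the other methods of CCA.

**Corollary 4.5.** *Assume A1–A4 and (S). MYPGD satisfies the bound of Theorem 4.1 increased by $\sqrt{2d_\theta/(\mu N)}$. If $\gamma\le\lambda\le\gamma/(1-\mu\gamma)$, iterate $n+1$ of PIPGLA satisfies the same bound increased by $\lambda G(2+L/\mu)$, with $Z_{1/2}$ in place of $Z_0$.*

### 4.4 Nonasymptotic Analysis of C-MYIPLA

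**Theorem 4.6 (C-MYIPLA).** *Assume A1–A4, $\gamma(\mu+L)\le1$ and $0<\alpha<\gamma=\lambda$. For all $n$ and $N$,*
$$
\|\theta_n-\theta_\star\|_2\le R_n+(1+3\kappa)\sqrt{\frac{2d_\theta}{\mu N}}+\frac{C\Gamma}\mu+2G\sqrt{\frac\alpha\mu}.
$$

The proof, in Appendix A.5, shows that the shifts reduce the effective smoothing in $\theta$ from $\gamma$ to $\alpha$, while step size $\gamma$ remains stable. Smoothing in $x$ alone always has first-order bias.

### 4.5 Algorithm Comparison

The table gives parameters that achieve error $\mathcal O(\varepsilon)$, omitting logarithms. Every row uses $N\asymp d_\theta\varepsilon^{-2}$ and $n=\widetilde{\mathcal O}(1/\gamma)$. The last uses $\alpha=\min\{\varepsilon^2,\gamma/2\}$.

| Method | Assumptions | $\lambda$ | $\gamma$ | Evaluations per particle |
|---|---|---|---|---|
| MYIPLA, as stated by CCA | A1–A5 | $\varepsilon$ | $\varepsilon^2/d_x$ | $d_x\varepsilon^{-2}$ |
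| MYIPLA | A1–A4 | $\varepsilon^2$ | $\min\{\lambda,\varepsilon/\sqrt{d_x}\}$ | $\varepsilon^{-2}+\sqrt{d_x}\,\varepsilon^{-1}$ |
| MYIPLA | A1–A4, and B1 or $d_\theta=1$ | $\varepsilon/(\sqrt{d_\theta}+d_x^{1/4})$ | $\min\{\lambda,\varepsilon/\sqrt{d_x}\}$ | $\sqrt{d_\theta+d_x}\,\varepsilon^{-1}$ |
| C-MYIPLA | A1–A4 | $\gamma$ | $\varepsilon/\sqrt{d_x}$ | $\sqrt{d_x}\,\varepsilon^{-1}+d_x^{1/4}\varepsilon^{-3/2}$ |

The second row is optimal for MYIPLA in the range of Theorem 4.4. Indeed, $\mathcal E\le\varepsilon$ and $\gamma\le2\lambda$ force $\gamma\le C\min\{\varepsilon^2,\varepsilon/\sqrt{d_x}\}$, and a Gaussian model needs order $1/\gamma$ steps to forget its starting point.

Table 1 of CCA lists a logarithmic iteration count for PIPGLA. Their bound has contraction factor at least $1-\mu\gamma$ in squared distance, so it too needs at least order $1/\gamma$ steps.

## 5 Conclusion

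The discretisation error of MYIPLA is nearly first order, uniformly in the number of particles and the smoothing parameter. Its worst-case accuracy is limited by the separate smoothing of $\theta$ for each particle, and a consensus step reduces that error.

We have not removed the factor $\ell$ or optimised the dependence on $\mu$, $L$ and $G$. The latter matters when $G$ grows with dimension, as for $\ell_1$ penalties. Our lower bound concerns MYIPLA, and we do not claim that C-MYIPLA is optimal among all MMLE methods.

# Supplementary Material

## A Theoretical Analysis of Proximal Interacting Langevin Algorithms

### A.1 Preliminaries

Call a function $\varphi=\varphi_1+\varphi_2$ on $\mathbb R^{d_x}$ *admissible* if $\varphi_1$ is $L$-Lipschitz, $|\varphi_2|\le G$, and $\varphi_2$ is Lipschitz with an arbitrary constant. For a unit vector $e$, the function $e\cdot\nabla_\theta U^\lambda(\theta,\cdot)$ is admissible.

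**Lemma A.1.** *Let $V=f+g$ on $\mathbb R^{d_x}$, where $f$ is $\mu$-strongly convex and $L$-smooth, and $g$ is convex and $G$-Lipschitz. Let $\pi\propto e^{-V}$.*

1. *$G\pi(|\nabla V|)\le M$. If $f,g$ have bounded continuous Hessians, then also $\pi(\Delta g)\le M$ and $\pi(|\nabla^2V|)\le M$.*
2. *For admissible $\varphi$ and real $t$, $\log\pi(e^{t(\varphi-\pi(\varphi))})\le t^2\sigma^2/2$. In particular, $\operatorname{Var}_\pi\varphi\le\sigma^2$.*

*Proof.* Put $m^2=\pi(|\nabla V|^2)$. Integration by parts gives
$$
m^2=\pi(\Delta f)+\pi(\nabla g\cdot\nabla V)\le Ld_x+Gm,
$$
so $m\le G+\sqrt{Ld_x}$. Also $\pi(\Delta g)=\pi(\nabla g\cdot\nabla V)\le Gm$, and convexity gives $|\nabla^2V|\le L\sqrt{d_x}+\Delta g$. This proves part 1.

Strong log-concavity makes $\varphi_1$ sub-Gaussian with parameter $L/\sqrt\mu$. Hoeffding's lemma gives parameter $G$ for $\varphi_2$. The parameters add by Hölder's inequality. ∎

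### A.2 Approximation of Minimisers

For a convex Lipschitz function $g(\theta,x)$, let $K[g](\theta)=-\log\int e^{-g_1-g}\mathrm dx$. It is $\mu$-strongly convex by Prékopa's theorem. Denote its minimiser by $\theta[g]$.

**Lemma A.2.** *If $0\le g-g'\le\delta$, then $|\theta[g]-\theta[g']|\le\sqrt{\delta/\mu}$.*

*Proof.* The function $K[g]-K[g']$ takes values in $[0,\delta]$. Adding the quadratic growth inequalities at the two minimisers gives $\mu|\theta[g]-\theta[g']|^2\le\delta$. ∎

With (1), this proves Proposition 4.2(1). Now let $\hat g^\lambda$ be the envelope of $g_2$ in the variable $x$ only. It is jointly convex and $G$-Lipschitz.

**Lemma A.3.** *For every $d_\theta$, $|\theta[\hat g^\lambda]-\theta_\star|\le2\lambda G\sigma\sqrt M/\mu$.*

*Proof.* Mollification with a symmetric compactly supported kernel preserves $\mu,L,G$. It approximates $g_1$, $g_2$ and the envelopes uniformly, so the minimisers converge. We may thus assume that $g_1,g_2$ are smooth with bounded derivatives of every order at least two.

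By the implicit function theorem, $g=\hat g^r$ is smooth in $(r,\theta,x)$, and $\partial_rg=-|\nabla_xg|^2/2$. The path $\vartheta_r=\theta[\hat g^r]$ is continuously differentiable. Write $\dot\vartheta_r=|\dot\vartheta_r|e$ with $|e|=1$, and let $\varphi=e\cdot\nabla_\theta(g_1+g)$. Take expectations under the density proportional to $e^{-(g_1+g)(\vartheta_r,\cdot)}$. Then
$$
j:=e^\top\nabla^2K[g]e=\mathbb E[e^\top\nabla^2_{\theta\theta}(g_1+g)e]-\operatorname{Var}\varphi\ge\mu.
$$
Lemma A.1 gives $\mathbb E[e^\top\nabla^2_{\theta\theta}g\,e]\le j+\sigma^2$. Differentiating $\nabla K[\hat g^r](\vartheta_r)=0$ yields
$$
j|\dot\vartheta_r|=\mathbb E[e^\top\nabla^2_{\theta x}g\,\nabla_xg]+\operatorname{Cov}(\varphi,\partial_rg)\le G\sqrt{M(j+\sigma^2)}+\sigma G^2/4.\tag{3}
$$
We used Cauchy–Schwarz for the positive semidefinite form $\nabla^2g$, the bound $\mathbb E[\nabla_xg^\top\nabla^2_{xx}g\nabla_xg]\le G^2\mathbb E\Delta_xg\le G^2M$, and $\partial_rg\in[-G^2/2,0]$.

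Since $j\ge\mu$, $\sigma^2\ge\mu$ and $M\ge G^2$, we obtain $|\dot\vartheta_r|\le2G\sigma\sqrt M/\mu$. Integrate over $r\in[0,\lambda]$. ∎

*Proof of Proposition 4.2(2).* Repeat this argument with $g=g_2^r$, for which $\partial_rg=-|\nabla g|^2/2$. When $d_\theta=1$, the only new term in (3) is at most
$$
\mathbb E[\partial_\theta^2g\,|\partial_\theta g|]\le G(j+\sigma^2).
$$
It adds at most $2G\sigma^2/\mu$ to $|\dot\vartheta_r|$. ∎

*Proof of Proposition 4.2(3).* Let $X\sim\pi_\star\propto e^{-U(\theta_\star,\cdot)}$ and $D_t=U(\theta_\star+t,X)-U(\theta_\star,X)$. As a function of $X$, $D_t/|t|$ is admissible. Lemma A.1 gives
$$
K(\theta_\star+t)-K(\theta_\star)=-\log\mathbb Ee^{-D_t}\ge\mathbb ED_t-\sigma^2|t|^2/2.
$$
Hence $\mathbb ED_t\le J'|t|^2/2$.

For a coordinate vector $e$, the ratio $(D_{re}+D_{-re})/r$ bounds the gap between the one-sided partial derivatives, and its mean is at most $J'r$. Thus all partial derivatives in $\theta$ exist almost surely. Those in $x$ do too, so by convexity $g_2$ is almost surely differentiable at $z=(\theta_\star,X)$. Since $t\cdot\mathbb E\nabla_\theta U(z)\le\mathbb ED_t$ for all $t$, we have $\mathbb E\nabla_\theta U(z)=0$.

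Define the random nonnegative convex function
$$
\beta(v)=g_2(z+v)-g_2(z)-v\cdot\nabla g_2(z).
$$
Convexity of $g_1$ gives $\mathbb E\beta(t,0)\le J'|t|^2/2$. For an independent standard Gaussian $\xi=(\xi_\theta,\xi_x)$, the heat equation and integration by parts give
$$
\mathbb E\beta(0,r\xi_x)=\int_0^{r^2/2}\pi_\star\big(\nabla_xe^{s\Delta_x}g_2\cdot\nabla_xU\big)\mathrm ds\le r^2M/2.
$$
By midpoint convexity, $\mathbb E\beta(r\xi)\le r^2\Theta$, where $\Theta=J'd_\theta+M$.

Let $\omega(r)=\sup\{|p|:p\in\partial\beta(v),\ |v|\le r\}$. Each such $p$ satisfies $\beta(r\xi)\ge r(p\cdot\xi-|p|)_+$. A scalar standard Gaussian satisfies $\mathbb E(\xi_1-1)_+>1/13$. Consequently $\mathbb E\omega(r)\le13\Theta r$.

By (1), $p=\nabla g_2^\lambda(z)-\nabla g_2(z)$ belongs to $\partial\beta(v)$ for some $|v|\le\lambda G$. For a unit vector $e$ and $t>0$,
$$
t\,e\cdot p_\theta\le\beta(v+(te,0))\le\tfrac12\beta(2te,0)+\tfrac12\beta(2v),\qquad\beta(2v)\le2\lambda G\,\omega(2\lambda G).
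$$
Thus $t\,e\cdot\mathbb Ep_\theta\le J't^2+26\Theta\lambda^2G^2$. Optimising in $t$ gives
$$
|\pi_\star(\nabla_\theta U^\lambda(\theta_\star,\cdot))|=|\mathbb Ep_\theta|\le11\lambda G\sqrt{J'\Theta}.
$$

Finally, interpolate linearly between the potentials $U(\theta_\star,\cdot)$ and $U^\lambda(\theta_\star,\cdot)$. The mean of an admissible $\varphi$ has derivative $\operatorname{Cov}(\varphi,g_2-g_2^\lambda)$ along this path, of modulus at most $\sigma\lambda G^2/4$. Since $\sigma G\le\sqrt{J'\Theta}$,
$$
\mu b_\lambda\le|\nabla K_\lambda(\theta_\star)|\le12\lambda G\sqrt{J'\Theta}.\qquad∎
$$

### A.3 The Bias of One Particle

Poisson equations are a standard tool for stationary bias, and Xin and Zhang (2026) combine them with averaged curvature for Moreau–Yosida sampling. Bencheikh and Jourdain (2022) obtain related finite-time rates for irregular drifts.

Let $S_t=e^{t\Delta}$ and $S=S_\gamma$, acting componentwise.

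**Lemma A.4.** *Let $T$ be $a$-Lipschitz with $0<a\le1$, and set $RF=S(F\circ T)$. For bounded vector-valued $F$ and $k\ge0$,*
$$
\|\nabla R^kSF\|_\infty\le\frac{a^{k/2}\|F\|_\infty}{\sqrt{2\gamma(k+1)}}.
$$

*Proof.* This is a discrete reverse Poincaré inequality. Gaussian integration by parts and Bessel's inequality give $2\gamma|\nabla SF|^2\le S|F|^2-|SF|^2$. Jensen's inequality gives $|\nabla RF|^2\le a^2R|\nabla F|^2$ for smooth $F$. With $F_j=R^jSF$, telescoping yields
$$
\|F\|_\infty^2\ge R^kS|F|^2-|F_k|^2\ge2\gamma\sum_{j=0}^kR^{k-j}|\nabla F_j|^2\ge2\gamma|\nabla F_k|^2\sum_{j=0}^ka^{-2j}.
$$
The last sum is at least $(k+1)a^{-k}$ by the arithmetic–geometric mean inequality. ∎

**Proposition A.5.** *In the setting of Lemma A.1, suppose that $g$ is $\lambda^{-1}$-smooth and (S) holds. Let $q$ be the invariant law of ULA for $V$. Then $|q(\varphi)-\pi(\varphi)|\le C\Gamma$ for every admissible $\varphi$.*

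*Proof.* Put $T=\mathrm{Id}-\gamma\nabla V$ and $T_f=\mathrm{Id}-\gamma\nabla f$. By (S), both are Lipschitz with constant $a=1-\gamma\mu\in(0,1)$. We may mollify $f,g,\varphi_1$. This preserves the constants, the laws $q$ converge in $W_2$ by contraction, and $\pi(\varphi)$ converges by dominated convergence.

*Step 1: the discrete Poisson equation.* With $RF=S(F\circ T)$, define
$$
\bar u=\gamma\sum_{k\ge0}R^kS(\varphi-q(\varphi)),\qquad w=\nabla\bar u.
$$
Each summand has mean zero under $T_\#q$. By Lemma A.4 their Lipschitz constants are summable, so the series converges, and
$$
\|w\|_\infty\le\gamma\sum_{k\ge0}\Big(La^k+\frac{Ga^{k/2}}{\sqrt{2\gamma(k+1)}}\Big)\le\frac L\mu+\frac{3G}{\sqrt\mu}\le3\kappa.
$$
The function $u=\gamma(\varphi-q(\varphi))+\bar u\circ T$ satisfies $Su=\bar u$, and hence
$$
u-(Su)\circ T=\gamma(\varphi-q(\varphi)).\tag{4}
$$
Up to a constant, $u=u_1+\gamma\psi$, where
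$$
u_1=\bar u\circ T_f+\gamma\varphi_1,\qquad\psi=\varphi_2+(\bar u\circ T-\bar u\circ T_f)/\gamma.
$$
We have $\|\psi\|_\infty\le4\kappa G$. Also $\nabla u_1=\tilde w+\gamma\chi$, where $\tilde w=w\circ T_f$ and $\chi=\nabla\varphi_1-\nabla^2f\,\tilde w$, so $\|\chi\|_\infty\le4\kappa L$.

*Step 2: a Hessian bound independent of $\lambda$ and $d_x$.* Let $R_fF=S(F\circ T_f)$. Differentiating $\bar u=Su$ gives $w=R_fw+\gamma S\chi+\gamma\nabla S\psi$. Iterating $k_0=\lceil1/(\gamma L)\rceil$ times,
$$
w=R_f^{k_0}w+\gamma\sum_{k<k_0}R_f^kS\chi+\gamma\sum_{k<k_0}R_f^k\nabla S\psi.\tag{5}
$$
Since $1\le k_0\gamma L\le2$, Lemma A.4 bounds the gradients of the first two terms by $C\kappa\sqrt L$.

For the third, put $\psi_k=R_f^kS\psi$. Then
$$
\nabla\psi_{k+1}=R_f\nabla\psi_k-\gamma S\big(\nabla^2f\,(\nabla\psi_k)\circ T_f\big).
$$
For $k<k_0$, iterating this identity and applying Lemma A.4 gives
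$$
\|R_f^k\nabla S\psi\|_\infty\le\|\nabla\psi_k\|_\infty+\gamma L\sum_{j<k}\|\nabla\psi_j\|_\infty\le\frac{C\|\psi\|_\infty}{\sqrt{\gamma(k+1)}}.
$$
For $k\ge1$, use this estimate on the inner $\lfloor k/2\rfloor$ factors of $R_f^k$ and Lemma A.4 on the others. For $k=0$, split $S=S_{\gamma/2}S_{\gamma/2}$. In both cases,
$$
\|\nabla R_f^k\nabla S\psi\|_\infty\le\frac{C\|\psi\|_\infty}{\gamma(k+1)}.
$$
Summing in (5) proves
$$
\|\nabla\tilde w\|_\infty\le\Lambda:=\|\nabla w\|_\infty\le C\kappa(\sqrt L+G\ell)\le C\kappa\sigma\ell.\tag{6}
$$

*Step 3: increments of the drift.* Let $\mathbf X$ be the stationary Langevin diffusion, with semigroup $P_t$, and let $\delta_t=\nabla V(\mathbf X_t)-\nabla V(\mathbf X_0)$. We claim that
$$
\mathbb E|\delta_t|^2\le4L^2d_xt+8G^2,\qquad\mathbb E|\delta_t|\le2M\sqrt t.\tag{7}
$$
The first bound follows from $|\delta_t|\le L|\mathbf X_t-\mathbf X_0|+2G$ and the consequence $\mathbb E|\mathbf X_t-\mathbf X_0|^2\le2d_xt$ of reversibility.

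For convex $V$, the semigroup satisfies $|\nabla P_sF|^2\le P_s|\nabla F|^2$ and $\|\nabla P_sF\|_\infty\le\|F\|_\infty/\sqrt{2s}$ (Bakry et al., 2014). By duality, the second inequality gives the estimate of Ledoux (1994):
$$
\pi(|F-P_tF|)\le\sqrt{2t}\,\pi(|\nabla F|)
$$
for scalar Lipschitz $F$. Apply it to $\min\{1,(F-r)_+/\eta\}$, integrate over $r$, and let $\eta\downarrow0$. Fatou's lemma gives
$$
\mathbb E|F(\mathbf X_t)-F(\mathbf X_0)|=\int\pi\big(|\mathbf 1_{F>r}-P_t\mathbf 1_{F>r}|\big)\mathrm dr\le\sqrt{2t}\,\pi(|\nabla F|).
$$
Take $F=\xi\cdot\nabla V$ and average over a standard Gaussian $\xi$. Since $\mathbb E|\xi_1|>1/\sqrt2$, we obtain $\mathbb E|\delta_t|\le2\sqrt t\,\pi(|\nabla^2V|)$. Lemma A.1 completes (7).

*Step 4: the one-step residual.* Let $\Xi=\int_0^\gamma\delta_t\mathrm dt$. The Euler step from $\mathbf X_0$ equals $\mathbf X_\gamma+\Xi$, so (4) gives
$$
\gamma(q(\varphi)-\pi(\varphi))=\mathbb E[u(\mathbf X_\gamma+\Xi)-u(\mathbf X_\gamma)].\tag{8}
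$$
For $u_1$, Taylor's formula gives
$$
|u_1(\mathbf X_\gamma+\Xi)-u_1(\mathbf X_\gamma)-\Xi\cdot\tilde w(\mathbf X_\gamma)|\le\tfrac12\Lambda|\Xi|^2+4\kappa L\gamma|\Xi|.
$$
By (7), $\mathbb E|\Xi|^2\le C\gamma^2M(1+\gamma M)$ and $\mathbb E|\Xi|\le2\gamma^{3/2}M$. Using (6) and $L\sqrt\gamma\le\sigma$, the right side has mean at most $C\gamma\Gamma$.

For the linear term, stationarity and integration by parts give
$$
|\mathbb E[\delta_t\cdot\tilde w(\mathbf X_\gamma)]|=\big|\pi\big(\nabla V\cdot(P_{\gamma-t}-P_\gamma)\tilde w\big)\big|\le\int_{\gamma-t}^\gamma\pi(|\nabla^2V||\nabla P_s\tilde w|)\mathrm ds\le tM\Lambda.
$$
Its integral over $[0,\gamma]$ is also at most $C\gamma\Gamma$.

For $\psi$, let $\mathbf Y_t=\mathbf X_t-(\gamma-t)\nabla V(\mathbf X_0)$. Then $\mathbf Y_0=T\mathbf X_0$, $\mathbf Y_\gamma=\mathbf X_\gamma$, and $\mathrm d\mathbf Y_t=-\delta_t\mathrm dt+\sqrt2\,\mathrm d\mathbf B_t$. Itô's formula for $S_{\gamma-t}\psi(\mathbf Y_t)$ yields
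$$
|\mathbb E[\psi(\mathbf X_\gamma+\Xi)-\psi(\mathbf X_\gamma)]|\le\int_0^\gamma\frac{\|\psi\|_\infty\mathbb E|\delta_t|}{\sqrt{2(\gamma-t)}}\mathrm dt\le C\kappa G\gamma M\le C\Gamma.
$$
Since $u=u_1+\gamma\psi$ up to a constant, (8) has modulus at most $C\gamma\Gamma$. ∎

### A.4 MYIPLA

Let $\mathcal T$ be a $(1-\gamma\mu)$-Lipschitz map on particle space with fixed point $z_\lambda$, and let $Z_{n+1}=\mathcal TZ_n+\zeta_{n+1}$. Coupling with common noise, and using $1-(1-\gamma\mu)^2\ge\gamma\mu$, gives three facts.

- **(C1)** There is a unique invariant law $\rho$ with finite second moment. Since $\mathbb E|\zeta_n|^2=2\gamma\bar d$, it satisfies $\rho(|Z-z_\lambda|^2)\le2\bar d/\mu$. Hence $W_2(\mathrm{Law}(Z_n),\rho)\le R_n$.
- **(C2)** Removing the noise in $\theta$ changes $Z_n$ by at most $\sqrt{2d_\theta/(\mu N)}$ in $\|\cdot\|_2$. Indeed, the mean squared difference contracts by $(1-\gamma\mu)^2$ and gains $2\gamma d_\theta/N$ at each step.
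- **(C3)** Perturbing each step by at most $\gamma\eta$ in $\|\cdot\|_2$ changes $Z_n$ by at most $\eta/\mu$. An initial discrepancy decays geometrically.

By (S), these apply to $\mathcal T=\mathrm{Id}-\gamma\nabla(\mathcal G_1+\mathcal G_2)$.

*Proof of Theorem 4.1.* By (C1), it suffices to bound $\rho(|\theta-\theta_\lambda|^2)^{1/2}$ by each entry of the minimum.

*First entry.* Fix $\vartheta\in\mathbb R^{d_\theta}$. Let $Y_n^i$ be independent stationary ULA chains for $U^\lambda(\vartheta,\cdot)$, driven by the $\xi_n^i$, with invariant law $q_\vartheta$. Put $h(\vartheta)=q_\vartheta(\nabla_\theta U^\lambda(\vartheta,\cdot))$.

One ULA step sends a law with Poincaré constant $P$ to one with constant at most $(1-\gamma\mu)^2P+2\gamma$. Thus $q_\vartheta$ has Poincaré constant at most $2/\mu$. Apply this to each coordinate of $\nabla_\theta g_1$, and use $|\nabla_\theta g_2^\lambda|\le G$. Independence gives
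$$
\Big\|\frac1N\sum_i\nabla_\theta U^\lambda(\vartheta,Y_n^i)-h(\vartheta)\Big\|_2\le\frac{G+L\sqrt{2d_\theta/\mu}}{\sqrt N}\le\sigma\sqrt{\frac{2d_\theta}N}.\tag{9}
$$
The process $(\vartheta,Y_n^1,\dots,Y_n^N)$ satisfies (2) without parameter noise, up to a perturbation equal to $\gamma$ times the average in (9). Applying (C2) and (C3), and letting $n\to\infty$,
$$
\rho(|\theta-\vartheta|^2)^{1/2}\le(1+\kappa)\sqrt{\frac{2d_\theta}{\mu N}}+\frac{|h(\vartheta)|}\mu.\tag{10}
$$
At $\vartheta=\theta_\lambda$, the mean of $\nabla_\theta U^\lambda$ under the smoothed posterior is $\nabla K_\lambda(\theta_\lambda)=0$. Proposition A.5, applied in each unit direction, gives $|h(\theta_\lambda)|\le C\Gamma$.

*Second entry.* Let $\mathcal U=\mathcal G_1+\mathcal G_2$, $\Pi\propto e^{-N\mathcal U}$ and $m^2=\rho(|\nabla\mathcal U|^2)$. Stationarity, smoothness of $\mathcal G_1$ and $|\nabla\mathcal G_2|\le G$ give
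$$
0\le-\gamma(m^2-Gm)+\tfrac L2(\gamma^2m^2+2\gamma\bar d).
$$
As $\gamma L\le1$, it follows that $m\le2G+\sqrt{2L\bar d}$. Strong convexity gives
$$
W_2^2(\mathcal T_\#\rho,\Pi)\le(1-\gamma\mu)W_2^2(\rho,\Pi)-2\gamma(\rho(\mathcal U)-\Pi(\mathcal U))+\gamma^2m^2.
$$
The law $\rho$ is obtained from $\mathcal T_\#\rho$ by heat flow for time $\gamma/N$. With $\mathcal H(\nu)=\int\nu\log\nu$, Lemma 5 of Durmus et al. (2019) states that
$$
\frac{2\gamma}N(\mathcal H(\rho)-\mathcal H(\Pi))\le W_2^2(\mathcal T_\#\rho,\Pi)-W_2^2(\rho,\Pi).
$$
Adding these inequalities and using $\mathrm{KL}(\rho\mid\Pi)\ge0$ yields $W_2^2(\rho,\Pi)\le\gamma m^2/\mu$.

The $\theta$-marginal of $\Pi$ is proportional to $e^{-NK_\lambda}$. Integration by parts and strong convexity give $\Pi(|\theta-\theta_\lambda|^2)\le d_\theta/(\mu N)$. The triangle inequality concludes the proof. ∎

*Proof of Corollary 4.5.* The MYPGD claim is (C2). The half-iterates of PIPGLA follow the map $(\mathrm{Id}-\gamma\nabla\mathcal G_1)\circ(\mathrm{Id}-\lambda\nabla\mathcal G_2)$ with the same noise as MYIPLA. This map differs from $\mathcal T$ by at most
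$$
(\lambda-\gamma)G+\gamma\lambda LG\le\gamma\lambda G(\mu+L).
$$
Apply (C3) and $|Z_{n+1}-Z_{n+1/2}|\le\lambda G$. ∎

### A.5 C-MYIPLA

*Proof of Theorem 4.6.* Condition (S) holds with $\lambda=\gamma$.

*Step 1: contraction with exact shifts.* Let $\mathcal G_{2,\alpha}(Z)=\max_v\Psi_Z(v)$. It is convex, as a maximum of convex functions. Since $\sum_iv_i=0$,
$$
\Psi_Z(v)-\frac{|Z|^2}{2\gamma}=\frac1N\sum_i\Big[g_2^\gamma(\theta+v_i,x^i)-\frac{|\theta+v_i|^2+|x^i|^2}{2\gamma}-\frac{\alpha|v_i|^2}{2\gamma(\gamma-\alpha)}\Big].
$$
The right side is jointly concave in $(Z,v)$, so its maximum over $v$ is concave in $Z$. Hence $\mathcal G_{2,\alpha}$ is $\gamma^{-1}$-smooth, and its gradient is $\nabla_Z\Psi_Z(v^*)$ at the maximiser $v^*$.

With exact shifts, the algorithm therefore uses the map $\mathcal T_\alpha=\mathrm{Id}-\gamma\nabla(\mathcal G_1+\mathcal G_{2,\alpha})$, which is $(1-\gamma\mu)$-Lipschitz. When all particles coincide, $v^*=0$. Thus $z_\lambda$ is its fixed point, and (C1)–(C3) apply.

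*Step 2: the inner iteration.* The maximiser is characterised by
$$
v_i^*=(\gamma-\alpha)(p_i-\bar p),\qquad p_i=\nabla_\theta g_2^\gamma(\theta+v_i^*,x^i),\qquad\bar p=\frac1N\sum_ip_i.\tag{11}
$$
In the norm $|v|^2=N^{-1}\sum_i|v_i|^2$, this gives $|v^*|\le\gamma G$. The accelerated method satisfies $|v^k-v^*|^2\le2Qe^{-k/\sqrt Q}|v^*|^2$ (Nesterov, 2004, Section 2.2).

For our choice of $k$, the error in $\nabla\mathcal G_{2,\alpha}$ is at most $|v^k-v^*|/\gamma\le G\sqrt{\mu\alpha}$. By (C3), the implemented chain stays within $G\sqrt{\alpha/\mu}$ of the exact one.

*Step 3: the frozen system.* Define
$$
\tilde g(\theta,x)=\min_{\theta',x'}\Big\{g_2(\theta',x')+\frac{|\theta-\theta'|^2}{2\alpha}+\frac{|x-x'|^2}{2\gamma}\Big\},\qquad\vartheta=\theta[\tilde g].
$$
This function is convex, $G$-Lipschitz, $\alpha^{-1}$-smooth jointly, and $\gamma^{-1}$-smooth in $x$. Also $0\le\hat g^\gamma-\tilde g\le\alpha G^2/2$. Lemmas A.2 and A.3 give
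$$
|\vartheta-\theta_\star|\le G\sqrt{\alpha/(2\mu)}+2\gamma G\sigma\sqrt M/\mu.\tag{12}
$$
Let $Y_n^i$ be independent stationary ULA chains for $(g_1+\tilde g)(\vartheta,\cdot)$, driven by the $\xi_n^i$. Put $p_n^i=\nabla_\theta\tilde g(\vartheta,Y_n^i)$, let $\bar p_n$ be their average, and define
$$
\bar Z_n=(\vartheta+(\gamma-\alpha)\bar p_n,\,Y_n^1,\dots,Y_n^N).
$$
If $(p,p')=\nabla\tilde g(\vartheta,x)$, then $(p,p')\in\partial g_2(\vartheta-\alpha p,x-\gamma p')$. By (1),
$$
\nabla g_2^\gamma(\vartheta+(\gamma-\alpha)p,x)=\nabla\tilde g(\vartheta,x).
$$
Thus $v_i=(\gamma-\alpha)(p_n^i-\bar p_n)$ solves (11) at $\bar Z_n$, and
$$
\nabla\mathcal G_{2,\alpha}(\bar Z_n)=\big(\bar p_n,\nabla_x\tilde g(\vartheta,Y_n^1),\dots,\nabla_x\tilde g(\vartheta,Y_n^N)\big).
$$

It follows that $\bar Z_n$ satisfies the exact recursion without parameter noise, up to three perturbations.

- The term $\gamma N^{-1}\sum_i\nabla_\theta(g_1+\tilde g)(\vartheta,Y_n^i)$ has norm at most $\gamma(C\Gamma+\sigma\sqrt{2d_\theta/N})$. This follows from $\nabla K[\tilde g](\vartheta)=0$, Proposition A.5 and the proof of (9).
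- The term $(\gamma-\alpha)(\bar p_{n+1}-\bar p_n)$ has norm at most $2\gamma G/\sqrt N$, because the two averages have the same mean.
- Evaluating $\nabla\mathcal G_1$ at parameter $\vartheta$ instead of $\vartheta+(\gamma-\alpha)\bar p_n$ changes the step by at most $\gamma^2LG$.

The parameter of $\bar Z_n$ is within $\gamma G$ of $\vartheta$. By (C2) and (C3), the invariant law $\rho_\alpha$ of the exact chain satisfies
$$
\rho_\alpha(|\theta-\vartheta|^2)^{1/2}\le(1+3\kappa)\sqrt{\frac{2d_\theta}{\mu N}}+\frac{C\Gamma}\mu+\gamma G\Big(1+\frac L\mu\Big).
$$
Both $\gamma G(\mu+L)$ and $\gamma G\sigma\sqrt M$ are at most $C\Gamma$. Combining this bound with (12), Step 2 and (C1) proves the theorem. ∎

## B Lower Bounds

### B.1 Proof of Proposition 4.3

Let $\eta\le1$. In the coordinates $z=(\theta^{(1)},\theta^{(2)},x)$,
$$
g_2(z)=\max\{0,\ a_+\cdot z-\eta,\ a_-\cdot z-\eta\},\qquad a_\pm=(\sqrt\eta,\pm1,\pm\eta),\qquad1\le|a_\pm|^2\le3.
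$$
The symmetry $(\theta^{(2)},x)\mapsto-(\theta^{(2)},x)$ forces both minimisers to have $\theta^{(2)}=0$. The derivatives of $g_2$ and $g_2^\lambda$ in $\theta^{(1)}$ lie in $[0,\sqrt\eta]$. Therefore
$$
\theta_\star=(-\sqrt\eta\,t_0,0),\qquad\theta_\lambda=(-\sqrt\eta\,t_\lambda,0),\qquad t_0,t_\lambda\in[0,1].
$$

Fix $z=(-\sqrt\eta\,t,0,x)$ with $t\in[0,1]$, and put
$$
\tau=\lambda|a_+|^2/\eta\le1,\qquad s_t(x)=\min\{1,(|x|-1-t)_+/\tau\}.
$$
For $x\ge0$, set $z'=z-\lambda s_t(x)a_+$. Since $\lambda s_t(x)|a_+|^2\le\eta x$, we have $a_+\cdot z'\ge a_-\cdot z'$. Moreover,
$$
a_+\cdot z'-\eta=\eta(x-1-t-\tau s_t(x)).
$$
This is nonpositive if $s_t(x)=0$, zero if $0<s_t(x)<1$, and nonnegative if $s_t(x)=1$. Hence $s_t(x)a_+\in\partial g_2(z')$. By (1) and symmetry, $\partial_{\theta^{(1)}}g_2^\lambda(z)=\sqrt\eta\,s_t(x)$ for all $x$.

Let $\pi_t\propto\exp(-x^2/2-\eta(|x|-1-t)_+)$, and let $\pi_t^\lambda$ be the corresponding smoothed posterior. The optimality conditions are $t_0=F_0(t_0)$ and $t_\lambda=F_\lambda(t_\lambda)$, where
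$$
F_0(t)=\pi_t(|x|>1+t),\qquad F_\lambda(t)=\pi_t^\lambda(s_t).
$$
Uniformly in $t,\eta\in[0,1]$, the function $F_0$ is $C$-Lipschitz and the density of $\pi_t$ is at least $c$ on $[1,3]$. By (1), $\pi_t$ and $\pi_t^\lambda$ are within $C\lambda$ in total variation. We have $s_t\le\mathbf 1_{|x|>1+t}$, with a gap of at least $1/2$ on $(1+t,1+t+\tau/2)$. So, for small enough $\eta_0$,
$$
F_0(t)-F_\lambda(t)\ge c\tau-C\lambda\ge c\lambda/(2\eta).
$$
At $t=t_\lambda$, the left side equals $F_0(t_\lambda)-F_0(t_0)+t_0-t_\lambda$, which is at most $C|t_0-t_\lambda|$. Thus $b_\lambda=\sqrt\eta\,|t_0-t_\lambda|\ge c\lambda/\sqrt\eta$. ∎

### B.2 Proof of Theorem 4.4

We use three models. Missing dimensions are filled with independent standard Gaussian coordinates, which decouple in (2).

*Particle error.* For $U=(|\theta|^2+|x|^2)/2$, each coordinate of $\theta$ has stationary variance $2/(N(2-\gamma))$. Hence
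$$
\mathcal E\ge\sqrt{d_\theta/N}.\tag{13}
$$

*Smoothing error.* Take the model of Proposition 4.3 with $\eta=3\lambda$. Apply (10) and Proposition A.5 to its three active coordinates. This gives $\mathcal E\ge c\sqrt\lambda-C\gamma\ell-C/\sqrt N$. Since $\gamma\le2\lambda$, for small $\lambda_0$ we obtain
$$
\mathcal E\ge c\sqrt\lambda-C/\sqrt N.\tag{14}
$$

*Discretisation error.* We accumulate one-dimensional biases along a single direction, as in the rotated product example of Chen et al. (2026).

Choose a nonzero smooth $\chi\ge0$ supported in $(1,2)$. Put $w=1+\delta\chi$ and define $v$ by $v'=(x+w')/w$. For small fixed $\delta>0$, we have $3/4\le v''\le5/4$. The identity $(we^{-v})'=-xe^{-v}$ shows that $\pi\propto e^{-v}$ has mean zero.

Let $m(t)$ be the stationary mean of ULA for $v(x)-tx$, and let $q$ be its invariant law at $t=0$. The moments of $q$ are bounded uniformly in small $\gamma$, by the second moment and Poincaré bounds of Appendix A.4. Following Talay and Tubaro (1990), apply stationarity to a primitive of $w$ and expand to fourth order:
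$$
0=\gamma\,q(w'-v'w)+\frac{\gamma^2}2q(\Phi)+\mathcal O(\gamma^{5/2}),\qquad\Phi=(v')^2w'-2v'w''+w'''.
$$
Here $w'-v'w=-x$, and $q(\Phi)\to\pi(\Phi)$ as $\gamma\to0$ by Proposition A.5. For a standard Gaussian $\xi$, integration by parts gives
$$
\pi(\Phi)=\delta\,\mathbb E[\xi^2\chi'(\xi)-2\xi\chi''(\xi)+\chi'''(\xi)]+\mathcal O(\delta^2)=\delta\,\mathbb E[\xi\chi(\xi)]+\mathcal O(\delta^2).
$$
Fix $\delta$ small enough that this is positive. Then $m(0)\ge c\gamma$ for all small $\gamma$. By coupling with common noise, $m$ is $4/3$-Lipschitz.

Now set $g_2=0$ and, for scalar $\theta$,
$$
g_1(\theta,x)=\frac{\theta^2}2+\sum_{j=1}^{d_x}v(x_j)-\frac\theta{2\sqrt{d_x}}\sum_{j=1}^{d_x}x_j.
$$
Its Hessian has eigenvalues in $[1/4,7/4]$, and $\theta_\star=0$ because $\pi$ is centred. In the notation of Appendix A.4,
$$
h(\vartheta)=\vartheta-\frac{\sqrt{d_x}}2\,m\Big(\frac\vartheta{2\sqrt{d_x}}\Big).
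$$
The subtracted function is $1/3$-Lipschitz. So $h$ has a zero $\vartheta$, and $|\vartheta|\ge\frac34|h(0)|\ge c\gamma\sqrt{d_x}$. Applying (10) at this zero gives
$$
\mathcal E\ge c\gamma\sqrt{d_x}-C/\sqrt N.\tag{15}
$$

Adding (14), (15) and a sufficiently large multiple of (13) proves the theorem. ∎
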